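\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\Cum}{\operatorname{Cum}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\title{Multiclass Clustering with Rare Useful Features:\\ A Sharp Computational Phase Transition\\ and the Optimality of Higher Criticism Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the clustering of $n$ points into $C$ classes when only a fraction $p^{-\beta}$ of the $p$ features are useful. Efficient methods are believed to break down near the signal amplitude $(4r\log p/n)^{1/4}$, but the known lower bounds lose logarithmic factors and do not resolve $r$. We show that the number of classes decides whether a critical value of $r$ exists. If $C=O(\log p)$, there is none: every $r>0$ allows exact clustering in polynomial time, provided the centroids are polynomially separated. If $C/\log p\to\infty$, a sharp transition appears at
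\[
r=(1-\gamma)\,\rho^\star\!\Big(\frac{\beta}{1-\gamma}\Big),\qquad \min\{C^2,n\}=p^{\gamma+o(1)},
\]
where $\rho^\star$ is the Ingster--Donoho--Jin function. Above this curve, a polynomial-time procedure that starts from higher criticism thresholding recovers the partition exactly, without knowing $\beta$ or $r$. Below it, polynomials of superlogarithmic degree have vanishing correlation with the partition, although exhaustive search still recovers it. The lower bound concerns estimation, and it covers the region where the presence of useful features is easy to detect. Its proof uses a cumulant expansion that loses nothing in the exponent of single-feature screening.
\end{abstract}

\section{Introduction}

A common way to cluster high-dimensional data is to score each feature separately, discard those that look like noise, and cluster on the rest. Influential Features PCA (IF-PCA) \cite{JW16,JKW17} is a prominent example, with a threshold chosen by higher criticism (HC) \cite{DJ04,DJ08}. Such screening ignores the correlations that the hidden classes induce between features. How much does an efficient method lose by ignoring them?

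For labelled data, Moryoussef and Kipnis \cite{MK26} introduced a multiclass model with rare and weak useful features. They found its classification boundary for $C\asymp\log p$ classes and showed that HC screening attains it. They also pointed out that the corresponding theory of clustering does not allow the number of classes to grow.

We develop that theory, using their model with the labels hidden. The limiting resource is now computation, and the number of classes changes the nature of the answer. With few classes, correlations between features let polynomial-time algorithms beat screening by any constant factor. With many classes these correlations are diluted. Screening followed by a refinement step then succeeds exactly up to the curve below which all low-degree polynomials fail.

\paragraph{Contributions}
Let $n=p^{\theta+o(1)}$ and $C=p^{\kappa+o(1)}$ with $0\le\kappa<\theta$, and put $\gamma=\min\{2\kappa,\theta\}$. The parameters $\beta$ and $r$ measure the rarity and the strength of the useful features.
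\begin{enumerate}
\item \textbf{An exact limit for low-degree clustering.} Below an explicit curve $r=\rho_\gamma(\beta)$, low-degree polynomials cannot predict whether two points share a class. The degree may be any $o(C)$ if $\kappa=0$, and a power of $p$ if $\kappa>0$ (Theorem~\ref{thm:hard}).
\item \textbf{Achievability by HC screening.} Above the same curve, an adaptive polynomial-time procedure recovers the whole partition (Theorem~\ref{thm:easy}).
\item \textbf{The transition is computational, and it emerges beyond $C\asymp\log p$.} Exhaustive search succeeds for every $r>0$. If $C=O(\log p)$, so does a polynomial-time algorithm (Theorem~\ref{thm:search}).
\end{enumerate}

\paragraph{Significance of the contributions compared to previous work.}
The closest lower bound is that of Even, Giraud and Verzelen \cite{EGV25}. They locate the computational barrier of sparse clustering for any number of classes up to logarithmic factors, extending two-class results \cite{BB19,LWB22}, and their upper bound screens by column norms. The whole range $0<r<\infty$ studied here lies inside their logarithmic gap. At that resolution one sees neither the boundary nor the difference between $C=O(\log p)$ and larger $C$. Sohn and Wein \cite{SoW25} proved sharp low-degree thresholds for estimation in other models, including the spectral and Kesten--Stigum thresholds. Our curve combines a spectral condition with the large deviations of screening.

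Our calibration is due to Jin, Ke and Wang \cite{JKW17}. For $C=2$ they showed that the transition of IF-PCA lies at $(1-\theta)\rho^\star(\frac12+\frac{\beta-1/2}{1-\theta})$. That result concerns one algorithm. For $C=2$ our procedure reaches $\rho^\star(\beta)$, which is strictly smaller when $\beta>(3-\theta)/4$.

\paragraph{Analysis overview}
A testing argument cannot give the lower bound when $\kappa>0$, because useful features are already detectable at $r>\rho^\star(\beta)$. We therefore bound estimation directly. We use cumulants, following Schramm and Wein \cite{ScW22}, in the dual form of \cite{SoW25}. The difficulty is that a single feature carries information in degrees of order $\log p$, so even a constant loss per degree would move the boundary. We factor out the variance inflation of each feature and handle it by one scalar optimization, whose value is the squared HC score. What remains is a sum over multigraphs, and there we can afford to lose powers of the degree.

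For the upper bounds, we show that a set of $N$ features with $\TP$ useful members can be turned into an exact clustering once $\TP^2/N$ polynomially exceeds $\min\{C^2,n\}$. HC thresholding maximizes the exponent of this ratio.

\paragraph{Organization}
Section~\ref{sec:method} describes the procedure, Section~\ref{sec:model} the model, and Section~\ref{sec:results} the results. All proofs are in the Supplementary Material.

\section{Diversity Pursuit without Labels}\label{sec:method}

The data form a matrix $X\in\R^{n\times p}$ with unit noise variance, and $X[I,A]$ denotes a submatrix. Set aside disjoint sets of rows $I_1,I_2,I_3$, each of size $m=\lfloor n/\log p\rfloor$, and let $I_0$ contain the other rows. Split the features into halves $\F_1,\F_2$, with $p_1=|\F_1|=\lfloor p/2\rfloor$.

\medskip\noindent\textit{(i) Higher criticism thresholding.}
For $j\in\F_1$, let $\pi_j$ be the upper-tail $\chi^2_{|I_0|}$ p-value of $\|X[I_0,j]\|^2$. As in \cite{DJ08}, sort these p-values and set
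\[
\mathrm{HC}_j=\frac{j-p_1\pi_{(j)}}{\sqrt{j(1-j/p_1)}},\qquad
j^\star=\arg\max_{j\le p_1/2}\mathrm{HC}_j,\qquad
\hat\J_1=\{j\in\F_1:\pi_j\le\pi_{(j^\star)}\}.
\]

\noindent\textit{(ii) Diversity testing against pilots.}
Let $G=X[I_1,\hat\J_1]X[I_1,\hat\J_1]^\top$, with top unit eigenvector $\hat y$. The \emph{pilots} are the matrix $\hat y\hat y^\top$ and the at most $m^2$ matrices $(\one\{i\ne i',\,G_{ii'}\ge x\})_{i,i'}$, $x\in\R$. They stand in for the missing labels. Let $\hat\J_2$ consist of those $j\in\F_2$ for which some pilot $A$ satisfies
\begin{equation}\label{eq:pilot}
X[I_1,j]^\top A\,X[I_1,j]-\tr A>(\log p)^2\|A\|_F .
\end{equation}

\noindent\textit{(iii) Linking.}
If $2\kappa\ge\theta$, let $z_i=X[i,\hat\J_2]$. Otherwise let $z_i\in\R^{C-1}$ hold the coordinates of this row along the top $C-1$ right singular vectors of $X[I_2,\hat\J_2]$. For distinct $i,i'\in I_0$ put
\[
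\mathrm{sim}(i,i')=\begin{cases}|\langle w_i,z_{i'}\rangle|,&0<2\kappa<\theta,\\ \langle z_i,z_{i'}\rangle,&\text{otherwise},\end{cases}
\]
where $w_i$ is the top unit eigenvector of $T_i=m^{-1}\sum_{l\in I_3}\langle z_i,z_l\rangle z_lz_l^\top$. Link $i$ to $i'$ if $\mathrm{sim}(i,i')\ge\frac12\max_{i''\in I_0\setminus\{i\}}\mathrm{sim}(i,i'')$.

\medskip\noindent\textbf{Algorithm 1.} Run (i)--(iii) three times, with disjoint choices of $I_1\cup I_2\cup I_3$. Return the connected components of the graph of all links.

\medskip
The algorithm runs in polynomial time. It is told $C$ and which of the three cases $\kappa=0$, $0<2\kappa<\theta$, $2\kappa\ge\theta$ holds. It does not use $\beta$ or $r$.

The ingredients have precedents. Re-screening against a first estimate appears in sparse PCA \cite{BJNP13} and in clustering \cite{MWF26}. Spectral projection for mixtures goes back to \cite{VW04}, and slices of the third moment are used in \cite{HK13}. Our slice step needs a squared separation of $C/n^{1/4}$, the rate that Carpentier and Verzelen \cite{CV26} identified for symmetrized mixtures and attained by a different estimator.

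\section{Unlabelled Rare-and-Weak Useful Feature Model}\label{sec:model}

\subsection{Multiclass Gaussian data}
We use the spherical contrasts of \cite{MK26}. The labels $Y_1,\dots,Y_n$ are uniform on $[C]$, where $C\ge2$. Feature $j$ has an indicator $b_j\sim\mathrm{Bernoulli}(\epsilon)$ and a contrast $v^{(j)}=\sqrt C\,U_j$, where $U_j$ is uniform on the unit sphere of $\one^\perp\subset\R^C$. We observe only
\[
X_{ij}=\tau\,b_j\,v^{(j)}_{Y_i}+Z_{ij},\qquad Z_{ij}\sim\mathcal N(0,1).
\]
The variables $Y_i,b_j,U_j,Z_{ij}$ are independent. The useful features are $\J=\{j:b_j=1\}$. \emph{Exact recovery} means returning the partition induced by $Y$ with probability tending to one.

\subsection{Low-degree estimators}
Let
\[
K_{ii'}=\frac{C\,\one\{Y_i=Y_{i'}\}-1}{C-1},\qquad\text{so that}\quad \E K_{12}=0,\quad \E K_{12}^2=\frac1{C-1}.
\]
Following \cite{ScW22,EGV25}, define the normalized correlation
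\[
\Corr_{\le D}=\sup_{\deg f\le D}\frac{\E[K_{12}f(X)]}{\sqrt{\E K_{12}^2\;\E f(X)^2}}.
\]
The best degree-$D$ estimator of $\one\{Y_1=Y_2\}$ has mean squared error $1-\Corr_{\le D}^2$ times that of the best constant.

Failure at degree $\omega(\log p)$ is the standard evidence for computational hardness in problems of this kind \cite{W25}. It is not a proof that all polynomial-time algorithms fail, and general forms of that implication have counterexamples \cite{BHJK25}. Our hardness statements are unconditional theorems about $\Corr_{\le D}$, and ``computational'' and ``optimal'' are meant in this sense.

\subsection{Model calibration for asymptotic analysis}
Fix $\beta\in(0,1)$, $r>0$ and $0\le\kappa<\theta$. As $p\to\infty$, let
\begin{equation}\label{eq:cal}
n=p^{\theta+o(1)},\qquad C=p^{\kappa+o(1)},\qquad \epsilon=p^{-\beta},\qquad \tau^4=\frac{4r\log p}{n}.
\end{equation}
A useful feature then shifts the standardized squared column norm by about $\sqrt{2r\log p}$. Write
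\[
\Gamma=\min\{C^2,n\}=p^{\gamma+o(1)},\qquad\gamma=\min\{2\kappa,\theta\}.
\]
The upper bounds assume
\begin{equation}\label{eq:window}
\beta<1-\max\{\gamma,\theta/2\}.
\end{equation}
Up to its endpoint, this is the whole range of interest. If $\beta>1-\theta/2$, the expected squared norm $p\epsilon\tau^2$ of a centroid tends to zero, and recovery is impossible even with known centroids. If $\beta>1-\gamma$, Theorem~\ref{thm:hard} applies for every $r$.

\section{Main Results: Clustering Phase Transition and Optimality of HC Screening}\label{sec:results}

\subsection{The clustering boundary}
Define the screening exponent
\begin{equation}\label{eq:Delta}
\Delta(\beta,r)=\min_{0\le s\le1}\{1-(1+s)\beta+rs(1+s)\}=
\begin{cases}1-2\beta+2r,&r\le\beta/3,\\ 1-(\beta+r)^2/(4r),&\beta/3\le r\le\beta,\\ 1-\beta,&r\ge\beta.\end{cases}
\end{equation}
The minimizers in the three cases are $s=1$, $s=(\beta-r)/(2r)$ and $s=0$. For $\beta<1-\gamma$, the difference $\Delta(\beta,r)-\gamma$ has the sign of $r-\rho_\gamma(\beta)$, where
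\[
\rho_\gamma(\beta)=\begin{cases}0,&\beta\le\frac12(1-\gamma),\\ \beta-\frac12(1-\gamma),&\frac12(1-\gamma)<\beta\le\frac34(1-\gamma),\\ \big(\sqrt{1-\gamma}-\sqrt{1-\gamma-\beta}\big)^2,&\frac34(1-\gamma)<\beta<1-\gamma.\end{cases}
\]
Here $\rho_0=\rho^\star$ is the Ingster--Donoho--Jin function \cite{I97,DJ04}, and $\rho_\gamma(\beta)=(1-\gamma)\rho^\star(\beta/(1-\gamma))$. On a different signal scale, the same family of curves describes supervised two-class classification with $p^\gamma$ training samples \cite{J09,FJY13}. In our problem the role of that sample size is played by $\min\{C^2,n\}$.

\subsection{Hardness below the boundary}
\begin{theorem}[Hardness below the boundary]\label{thm:hard}
Assume \eqref{eq:cal} and $\Delta:=\Delta(\beta,r)<\gamma$. Under \eqref{eq:window}, this means $r<\rho_\gamma(\beta)$.
\begin{enumerate}
\item[(a)] If $\kappa>0$ and $D\le p^\eta$ for a fixed $\eta<(\gamma-\max\{\Delta,0\})/12$, then $\Corr_{\le D}^2=o(1/C)$.
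\item[(b)] If $\kappa=0$ and $D=o(C)$, then $\Corr_{\le D}^2\le p^{\Delta+o(1)}\to0$.
\end{enumerate}
In particular, if $C/\log p\to\infty$, then $\Corr_{\le D}\to0$ for some $D$ with $D/\log p\to\infty$.
\end{theorem}
The two parts are proved in Sections~\ref{app:a} and~\ref{app:b}.

\subsection{HC screening succeeds above the boundary}
\begin{theorem}[Exact recovery above the boundary]\label{thm:easy}
Assume \eqref{eq:cal} and \eqref{eq:window}. If $r>\rho_\gamma(\beta)$, then Algorithm~1 achieves exact recovery.
\end{theorem}
The proof is in Sections~\ref{app:hc} and~\ref{app:easy}.

\subsection{The role of computation and of the number of classes}
\begin{theorem}[Recovery for every $r$]\label{thm:search}
Assume \eqref{eq:cal} and \eqref{eq:window}, with any $r>0$.
\begin{enumerate}
\item[(a)] An exhaustive search achieves exact recovery.
\item[(b)] If $C=O(\log p)$, a polynomial-time algorithm achieves exact recovery. The exponent of its running time depends on $\theta$, $\beta$, $r$ and $\limsup C/\log p$.
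\end{enumerate}
\end{theorem}
The proof is in Section~\ref{app:search}. Part (b) adapts the seed enumeration used in sparse PCA \cite{DKWB24}, and it explains the critical scale. A spherical cap of fixed angle has measure $e^{-O(C)}$. When $C=O(\log p)$, polynomially many useful features therefore have contrasts in one wide cap, and a bounded number of them suffice to locate many others.

As an example, take $n=\sqrt p$ and $\beta=0.6$. Every $r>0$ is tractable when $C\asymp\log p$. The critical value is $r=0.1$ for $C=\log^2p$, $r=0.2$ for $C=p^{0.1}$, and $r=0.36$ for $C=p^{0.18}$. Exhaustive search succeeds for every $r>0$ in all four cases.

\section{Conclusion}
Once the number of classes outgrows $\log p$, clustering with rare and weak features has a sharp low-degree boundary, and HC screening followed by refinement attains it in polynomial time. With fewer classes no such boundary exists. The results are asymptotic and assume a known common noise variance. They leave open the behaviour on the boundary, the largest degree that fails below it, and whether the same curve can be derived from a standard hardness assumption such as planted clique.

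\appendix
\section*{Supplementary Material}

\section{Notation and auxiliary facts}

\subsection{Notation}
Put $L=\log p$, $k=C-1$ and $\Delta=\Delta(\beta,r)$, and let $s$ be the minimizer in \eqref{eq:Delta}. We write $x\lesssim y$ if $x\le p^{o(1)}y$, and $x\ll y$ if $x\le p^{-c}y$ for a fixed $c>0$ and all large $p$. ``Whp'' means with probability $1-o(1)$. Expectation over standard Gaussian arguments is denoted by $\E_0$.

Column $j$ of $X$ is $x_j=b_j\vartheta_j+Z_j$, where $\vartheta_j=\tau(v^{(j)}_{Y_i})_{i\le n}$. With $P$ the projection onto $\one^\perp$ and $\bar P=(C/k)P$,
\[
\E[v^{(j)}v^{(j)\top}]=\bar P,\qquad \E[\vartheta_j\vartheta_j^\top\mid Y]=\tau^2K .
\]
A set of rows is \emph{balanced} if each class size in it is within a factor $1\pm1/L$ of its mean. Since $\kappa<\theta$, each of $[n],I_0,\dots,I_3$ is balanced with probability $1-p^{-\omega(1)}$.

\subsection{Cumulants}
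For random elements $W_0,\dots,W_g$ of a commutative real algebra,
\begin{align}
\Cum(W_0,\dots,W_g)&=\sum_{\text{partitions }\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}\E\prod_{l\in I}W_l,\label{eq:part}\\
\E[W_0W_1\cdots W_g]&=\sum_{I\subset[g]}\Cum\big(W_0,(W_l)_{l\in I}\big)\,\E\prod_{l\in[g]\setminus I}W_l.\label{eq:rec}
\end{align}
The absolute coefficients in \eqref{eq:part} count ordered partitions whose first block contains $0$, so they sum to at most $(g+1)^g$. Cumulants are multilinear, and they vanish if the entries split into two nonempty independent families.

\subsection{Gaussian integrals}
Let $\alpha=\tau^2/(1+\tau^2)$. The density of $\mathcal N(0,(1+\tau^2)I_n)$ relative to $\mathcal N(0,I_n)$ is
\[
\ell(x)=(1+\tau^2)^{-n/2}e^{\alpha\|x\|^2/2}.
\]
Let $\tilde\ell(x)=\E_0\,\ell(x+\tau Z')$, where $Z'$ is standard Gaussian.

\begin{lemma}\label{lem:gauss}
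For $|a|\le1$ and $y\in\R^n$,
\[
\E_0\big[\ell(Z)^ae^{\langle y,Z\rangle}\big]=p^{ra(a-1)+o(1)}\exp\frac{\|y\|^2}{2(1-a\alpha)},\qquad
\E_0\,\tilde\ell(Z)^a=p^{ra(a+1)+o(1)} .
\]
\end{lemma}
\begin{proof}
The exact prefactor in the first formula is $(1+\tau^2)^{-na/2}(1-a\alpha)^{-n/2}$. For the second, put $d=1+\tau^2-\tau^4$. Then $\tilde\ell(x)=d^{-n/2}e^{\tau^2\|x\|^2/(2d)}$, so $\E_0\tilde\ell^a=d^{-na/2}(1-a\tau^2/d)^{-n/2}$. The logarithms of the two expressions are $\frac14n\tau^4a(a\mp1)+O(n\tau^6)$, and $n\tau^4=4rL$.
\end{proof}

\subsection{Concentration}
We use the Davis--Kahan theorem and the following standard facts.
\begin{enumerate}
\item[(F1)] Let $W\in\R^{N\times d}$ have independent, centered, isotropic rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-x^2}$, $\|W^\top W-NI\|=O(\sqrt N(\sqrt d+x)+d+x^2)$ \cite[Thm.~4.6.1]{V18}.
\item[(F2)] If $A$ is symmetric and either positive semidefinite or zero on the diagonal, and $Z$ is standard Gaussian, then $\Prob\{Z^\top AZ-\tr A>2\|A\|_F\sqrt x+2\|A\|x\}\le e^{-x}$ (\cite{LM00}, \cite[Example~2.12]{BLM13}).
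\item[(F3)] Let $W$ be a symmetric $d\times d$ random matrix with $\|W\|\le B$ and $\|\E W^2\|\le V$. With probability at least $1-2de^{-x}$, the average of $m$ independent copies is within $O(\sqrt{Vx/m}+Bx/m)$ of $\E W$ \cite[Thm.~5.4.1]{V18}.
\item[(F4)] (Cram\'er.) $\Prob\{\chi^2_d\ge d+x\sqrt{2d}\}\sim\Prob\{\mathcal N(0,1)\ge x\}$ for $|x|=o(d^{1/6})$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:hard}(a) (Polynomially many classes)}\label{app:a}

We construct a random variable of small second moment that has the same inner products as $K_{12}$ with all polynomials of degree at most $D$.

\subsection{Reduction to an identity of power series}
Let $\xi=(\xi_1,\dots,\xi_p)$ be formal variables, one $n$-vector for each column. Let $\mathcal R$ be the ring of real power series in $\xi$ modulo terms of degree above $D$. For $G=\sum_{\mathbf a}G_{\mathbf a}\xi^{\mathbf a}\in\mathcal R$ put
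\[
\|G\|^2=\sum_{\mathbf a}\mathbf a!\,G_{\mathbf a}^2,\qquad \|G\|_\op=\sup_{H\ne0}\|GH\|/\|H\| .
\]
The second norm is submultiplicative. If $G$ and $H$ involve disjoint variables, then $\|GH\|\le\|G\|\|H\|$.

A homogeneous polynomial $\langle B,\xi^{\otimes d}\rangle$ has squared norm at most $d!\|B\|_2^2$, with equality if the tensor $B$ is symmetric. Different degrees are orthogonal, and $(a+d)!/d!\le D^a$ for $a+d\le D$. Hence
\begin{equation}\label{eq:mult}
\|\langle A,\xi^{\otimes a}\rangle\|_\op\le D^{a/2}\|A\|_2 .
\end{equation}

For a square-integrable $g$, let $\hat g=\E_0[g(Z)e^{\langle\xi,Z\rangle-\|\xi\|^2/2}]\in\mathcal R$. This map sends the Hermite polynomial of index $\mathbf a$ to $\xi^{\mathbf a}$. Thus $\|\hat g\|^2\le\E_0g^2$, and each element of $\mathcal R$ is $\hat g$ for a polynomial $g$ that attains equality.

Put $\phi_j=\E[e^{\langle\xi_j,\vartheta_j\rangle}\mid Y]\in\mathcal R$.

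\begin{lemma}\label{lem:dual}
Let $G_b\in\mathcal R$ be a function of $b=(b_j)_j$ such that
\begin{equation}\label{eq:dual}
\E\Big[G_b\prod_j\phi_j^{b_j}\Big]=\E\Big[K_{12}\prod_j\phi_j^{b_j}\Big].
\end{equation}
Then $\Corr_{\le D}^2\le k\,\E\|G_b\|^2$.
\end{lemma}
\begin{proof}
Take the polynomial $g_b$ with $\hat g_b=G_b$ and $\E_0g_b^2=\|G_b\|^2$, and let $V=g_b(Z)$. Multiplying \eqref{eq:dual} by $e^{\|\xi\|^2/2}$ gives $\E[Ve^{\langle\xi,X\rangle}]=\E[K_{12}e^{\langle\xi,X\rangle}]$ in $\mathcal R$. So $\E[K_{12}f(X)]=\E[Vf(X)]$ whenever $\deg f\le D$. Apply Cauchy--Schwarz.
\end{proof}

\subsection{Factoring out the variance inflation}
Split $\frac12\tau^2\xi_j^\top K\xi_j$ into its nonrandom diagonal part and the rest:
\[
u_j=\tfrac12\tau^2\|\xi_j\|^2,\qquad Q_j=\tau^2\sum_{i<i'}K_{ii'}\xi_{ij}\xi_{i'j}.
\]
The moments of the uniform law on a sphere give
\[
\phi_j=\Phi(u_j+Q_j),\qquad \Phi(z)=\sum_{d\ge0}\frac{z^d}{d!\prod_{l=0}^{d-1}(1+2l/k)} .
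\]
Define $\Lambda_j=\log\phi_j-u_j$ and $h_j=e^{\Lambda_j}-1$. Neither series has a constant term.

\begin{lemma}\label{lem:coef}
For large $p$, each of $\Lambda_j$ and $h_j$ has the form $\sum_{d\ge0}\lambda_d(u_j)Q_j^d$, where $\lambda_d$ is a nonrandom series and $\|\lambda_d(u_j)\|_\op\le16^d$ for $d\ge1$.
\end{lemma}
\begin{proof}
We have $\Phi'+(2z/k)\Phi''=\Phi$. The coefficients of $\Phi'/\Phi=\sum_dy_dz^d$ therefore satisfy
\[
y_0=1,\qquad (1+2d/k)\,y_d=-\frac2k\sum_{a+a'=d-1}y_ay_{a'}.
\]
Comparison with the Catalan recursion gives $|y_d|\le(8/k)^d$. For $k\ge4$ and complex $|z|\le\sqrt k/8$, it follows that $|\log\Phi(z)-z|\le8|z|^2/k\le1/8$.

Thus $\Lambda(u,Q)=\log\Phi(u+Q)-u$ and $e^\Lambda-1$ are analytic and bounded by $1$ on $|u|\le\sqrt k/16$, $|Q|\le1/8$. By Cauchy's estimate, their coefficients of $u^aQ^d$ are at most $(16/\sqrt k)^a8^d$. Since $\eta<\kappa/6$, \eqref{eq:mult} gives $\|u_j\|_\op\le\frac12D\tau^2\sqrt n\le\sqrt k/32$ for large $p$. Summing over $a$ gives the bound $2\cdot8^d$.
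\end{proof}

\subsection{A family of solutions}
For disjoint $A,B\subset[p]$ define
\[
F_{A,B}=\sum_{a_j\ge1\ (j\in B)}\frac1{\prod_{j\in B}a_j!}\Cum\big(K_{12},\ (h_j)_{j\in A},\ (\Lambda_j\text{ repeated }a_j\text{ times})_{j\in B}\big).
\]
The cumulants are over $Y$, the sum is finite in $\mathcal R$, and $F_{\emptyset,\emptyset}=0$.

Let $w$ be any nonrandom series in the variables of one column, and let $\bar w=e^u(1-w)$. Their copies in column $j$ are $w_j$ and $\bar w_j$. Put
\[
S(w)=p\Big(\epsilon\|w\|^2+\frac{\epsilon^2}{1-\epsilon}\|\bar w\|^2\Big).
\]

\begin{lemma}\label{lem:family}
For every $w$, $\displaystyle\ \Corr_{\le D}^2\le k\sum_{t\ge1}S(w)^t\max_{|A|+|B|=t}\|F_{A,B}\|_\op^2$.
\end{lemma}
\begin{proof}
Write $h_A=\prod_{j\in A}h_j$ and $\Lambda_B=\sum_{j\in B}\Lambda_j$. Expanding the exponential and applying \eqref{eq:rec} gives, for disjoint $A',B'$,
\begin{equation}\label{eq:tilt}
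\E[K_{12}h_{A'}e^{\Lambda_{B'}}]=\sum_{A\subset A',\,B\subset B'}F_{A,B}\,\E[h_{A'\setminus A}\,e^{\Lambda_{B'}}].
\end{equation}
Next decompose
\[
\psi_j:=1-\epsilon+\epsilon\phi_j=(1-\epsilon+\epsilon\bar w_j)+(\epsilon\bar w_j)\,h_j+(\epsilon w_je^{u_j})\,e^{\Lambda_j}.
\]
The three factors in parentheses are nonrandom. Expand $\prod_j\psi_j$, letting $A'$ and $B'$ be the columns that take the second and the third term. Apply \eqref{eq:tilt} and sum over $A'\supset A$ and $B'\supset B$. The columns outside $A\cup B$ recombine into $\psi_j$, so
\[
\E\Big[K_{12}\prod_j\psi_j\Big]=\sum_{A,B}F_{A,B}\prod_{j\in A}\epsilon\bar w_j\ \E\Big[\prod_{j\in B}\epsilon w_j\phi_j\prod_{j\notin A\cup B}\psi_j\Big].
\]
After averaging over $b$, this is exactly \eqref{eq:dual} for
\[
G_b=\sum_{A,B}F_{A,B}\prod_{j\in A}\frac{\epsilon(1-b_j)}{1-\epsilon}\bar w_j\prod_{j\in B}b_jw_j .
\]
For fixed $b$ and $T=A\cup B$, only the pair with $B=T\cap\J$ contributes. Every monomial of that term involves precisely the columns in $T$. The terms are therefore orthogonal, and
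\[
\E\|G_b\|^2\le\sum_{A,B}\|F_{A,B}\|_\op^2\Big(\frac{\epsilon^2\|\bar w\|^2}{1-\epsilon}\Big)^{|A|}\big(\epsilon\|w\|^2\big)^{|B|}.
\]
Sum over pairs with $|A|+|B|=t$ and use Lemma~\ref{lem:dual}.
\end{proof}

\subsection{The screening exponent}
The choice $w=1$ amounts to revealing $\J$ and gives $S=p\epsilon$. The choice $w=0$ gives a chi-square bound. The sharp choice switches between them according to the norm of the noise.

\begin{lemma}\label{lem:S}
There is a $w$ with $S(w)\le p^{\Delta+o(1)}$.
\end{lemma}
\begin{proof}
Let $W=\one\{\epsilon\tilde\ell>1\}$ and $w=\hat W$, so that $\|w\|^2\le\E_0W$. With $Z,Z'$ independent standard Gaussian vectors,
\[
\bar w=\E_0\big[(1-W(Z))\,e^{\langle\xi,Z+\tau Z'\rangle-\|\xi\|^2/2}\big]=\widehat{\ell\chi},\qquad
\chi(x)=\E_0[1-W(Z)\mid Z+\tau Z'=x].
\]
Since $0\le\chi\le1$,
\[
\|\bar w\|^2\le\E_0[\ell^2\chi]=\E_0[\ell(Z+\tau Z')(1-W(Z))]=\E_0[\tilde\ell\,(1-W)].
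\]
By Lemma~\ref{lem:gauss},
\[
(1-\epsilon)S(w)\le p\epsilon\,\E_0\min\{1,\epsilon\tilde\ell\}\le p\epsilon^{1+s}\,\E_0\tilde\ell^{\,s}=p^{\Delta+o(1)}.\qedhere
\]
\end{proof}

\subsection{Counting multigraphs}
Put $S=\max\{S(w),1\}$ for this $w$. For large $p$ we have $S\le\Gamma$.

\begin{lemma}\label{lem:graphs}
Let $\varrho=256D^3(n\tau^4)^{1/2}(S/\Gamma)^{1/4}$. For large $p$ and $|A|+|B|=t\ge1$,
\[
S^{t/2}\|F_{A,B}\|_\op\le C^{-1}\sum_{q\ge t}\varrho^q .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: expansion.} Expand the entries of each cumulant by Lemma~\ref{lem:coef}. The terms with $d=0$ are nonrandom and drop out. Each remaining term is a product of factors $\lambda_{d_l}(u_{j_l})$ with
\[
\Cum(K_{12},Q_{j_1}^{d_1},\dots,Q_{j_g}^{d_g}),\qquad g\ge t,\quad d_l\ge1,\quad q:=\textstyle\sum_ld_l\le D/2 .
\]
For given $q$, the product of the factors has operator norm at most $16^q$. There are at most $2^q$ choices of $(d_l)$ for each $(a_j)$, and the weights $1/\prod a_j!$ sum to at most $(e-1)^t\le2^q$.

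Now expand each $Q$ over pairs of rows, viewed as edges. For edges $e_1,\dots,e_q$, let $c(e_1,\dots,e_q)$ be the joint cumulant of $K_{12}$ and of the $g$ products of the $K_e$ over consecutive groups of $d_1,\dots,d_g$ edges. By \eqref{eq:mult},
\begin{equation}\label{eq:Fsum}
\|F_{A,B}\|_\op\le\sum_{t\le q\le D/2}(64D\tau^2)^q\,\Sigma_{q,t}^{1/2},\qquad
\Sigma_{q,t}=\max_{g\ge t,\,(d_l)}\ \sum_{e_1,\dots,e_q}c(e_1,\dots,e_q)^2 .
\end{equation}

\emph{Step 2: the nonzero terms.} Consider the multigraph with edges $e_0=\{1,2\},e_1,\dots,e_q$, and regard $e_0$ as a group of its own. Let it have $\mathsf v$ vertices and $\mathsf c$ components. Suppose the cumulant is nonzero.

No vertex has degree one. Otherwise, averaging over its label annihilates one factor in every term of \eqref{eq:part}. Therefore
\[
\mathsf v\le q+1,\qquad \mathsf c\le(q+1)/2 .
\]
Moreover, the bipartite graph in which each of the $q+1$ edges joins its group to its component is connected. Otherwise the entries of the cumulant split into independent families. That graph has $g+1+\mathsf c$ vertices, so
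\[
t\le g\le q-\mathsf c+1 .
\]

\emph{Step 3: their size.} We have $|K_{ii'}|\le1$ and $\E[\,|K_{ii'}|\mid Y_{i'}]=2/C$ for $i\neq i'$. Keeping a spanning forest and removing its leaves in turn shows that $\E\prod_{e\in I}|K_e|\le(2/C)^{\operatorname{rank}I}$ for each multiset $I$ of edges. Here the rank is the size of a spanning forest. Rank is subadditive, so \eqref{eq:part} gives
\[
|c(e_1,\dots,e_q)|\le D^q(2/C)^{\mathsf v-\mathsf c}.
\]
At most $n^{\mathsf v-2}D^{2q}$ edge sequences have a given $\mathsf v$. There are at most $4^q$ pairs $(\mathsf v,\mathsf c)$, and $\mathsf v-\mathsf c\le q$. Hence
\[
\Sigma_{q,t}\le(16D^4)^q\max_{\mathsf v,\mathsf c}\ n^{\mathsf v-2}C^{-2(\mathsf v-\mathsf c)},
\]
where the maximum is over the pairs allowed by Step~2. Since $0\le\mathsf v-\mathsf c-1\le q-\mathsf c$ and $n/\Gamma=\max\{1,n/C^2\}$,
\[
n^{\mathsf v-2}C^{-2(\mathsf v-\mathsf c)}=C^{-2}n^{\mathsf c-1}(n/C^2)^{\mathsf v-\mathsf c-1}\le C^{-2}n^{q-1}\Gamma^{\mathsf c-q}\le C^{-2}n^q\,\Gamma^{-(q-\mathsf c+1)} .
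\]
Finally, $q-\mathsf c+1\ge\max\{t,q/2\}$ and $1\le S\le\Gamma$. Thus
\[
S^t\tau^{4q}\Sigma_{q,t}\le C^{-2}(16D^4n\tau^4)^q(S/\Gamma)^{q/2}.
\]
Substitute this into \eqref{eq:Fsum}.
\end{proof}

\subsection{Conclusion}
By Lemma~\ref{lem:S}, $\varrho\le p^{3\eta-(\gamma-\max\{\Delta,0\})/4+o(1)}\to0$. Lemmas~\ref{lem:family} and~\ref{lem:graphs} give $\Corr_{\le D}^2=O(\varrho^2/C)=o(1/C)$. \qed

\section{Proof of Theorem~\ref{thm:hard}(b) (Subpolynomially many classes)}\label{app:b}

Here $C=p^{o(1)}$, $D=o(C)$ and $\Delta<0$. We can no longer lose a power of $D$ for each degree. On the other hand, no useful column is conspicuous. We condition on this event, a device used for low-degree testing in \cite{BEH22}, and take cumulants of whole columns.

\subsection{Truncation}
Let $\mathcal B$ be the set of balanced labellings of $[n]$, and let
\[
\mathcal E=\{Y\in\mathcal B\}\cap\{\epsilon\ell(x_j)\le1\text{ for all }j\in\J\}.
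\]
If $Y\in\mathcal B$, then $\|\vartheta_j\|^2=(1+o(1))n\tau^2$ for every contrast. Put $\ell_\vartheta(x)=e^{\langle\vartheta,x\rangle-\|\vartheta\|^2/2}$. For such $\vartheta$, Lemma~\ref{lem:gauss} gives $\E_0[\ell_\vartheta\ell^s]=p^{rs(s-1)+2rs+o(1)}$. By Markov's inequality,
\begin{equation}\label{eq:Ec}
\Prob(\mathcal E^c)\le p^{-\omega(1)}+p\epsilon^{1+s}p^{rs(1+s)+o(1)}=p^{\Delta+o(1)} .
\end{equation}

Write $\E'$ for expectation given $\mathcal E$, and let $g_Y(x)=\E[\ell_{\vartheta_1}(x)\mid Y]\,\one\{\epsilon\ell(x)\le1\}$. Given $\mathcal E$ and $Y$, the columns are independent. Their density relative to the standard Gaussian law is
\[
\frac{1-\epsilon+\epsilon g_Y}{z_Y}=1+h_Y,\qquad h_Y=\frac{\epsilon(g_Y-\E_0g_Y)}{z_Y},\qquad z_Y=1-\epsilon+\epsilon\E_0g_Y .
\]
For large $p$, $z_Y\in[\frac12,1]$ and $1+h_Y\ge\frac12$. In this section, norms and inner products of functions are those of Gaussian $L^2$, and $\Pi$ projects onto polynomials of degree at most $D$.

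\subsection{The overlap of two labellings}
\begin{lemma}\label{lem:overlap}
Let $(\vartheta_j')_j$ be an independent copy of $(\vartheta_j)_j$, with its own labels and contrasts. Uniformly over $1\le t\le D$ and $\sigma\in(0,1]$ with $\sigma^2tL\le\sqrt{CD}$,
\[
\E\exp\Big(\sigma\sum_{j\le t}\langle\vartheta_j,\vartheta_j'\rangle\Big)\le p^{(2r\sigma^2+o(1))t}.
\]
\end{lemma}
\begin{proof}
Given the contrasts, $\sum_j\langle\vartheta_j,\vartheta'_j\rangle$ is a sum of $n$ independent centered variables, one for each row. Each is bounded by $\tau^2tC=o(1)$ and has variance
\[
\tau^4\sum_{j,l\le t}\langle U_j,U_l\rangle\langle U_j',U_l'\rangle\le\tau^4(t+R+R'),\qquad R=\sum_{j<l\le t}\langle U_j,U_l\rangle^2,
\]
with $R'$ defined likewise. The conditional expectation is therefore at most $\exp\{(2r+o(1))\sigma^2L(t+R+R')\}$.

Put $x=3r\sigma^2L$, so that $xt=o(k)$. For a unit vector $e\in\one^\perp$, the even moments of $\langle e,U_l\rangle$ are at most those of $\mathcal N(0,1/k)$. Jensen's inequality gives
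\[
\E\Big[e^{x\sum_{j<l}\langle U_j,U_l\rangle^2}\,\Big|\,U_1,\dots,U_{l-1}\Big]\le\E e^{xt\langle e,U_l\rangle^2}\le(1-2xt/k)^{-1/2}\le2 .
\]
Hence $\E e^{x(R+R')}\le4^t$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:block}
Uniformly over $1\le t\le D$ and functions $\chi$ with $|\chi|\le1$,
\[
\big\|\Pi\,\E'[\chi(Y)h_Y^{\otimes t}]\big\|^2\le p^{(\Delta-1+o(1))t}.
\]
\end{lemma}
\begin{proof}
The function $\E'[\chi h_Y^{\otimes t}]$ is obtained from $\epsilon^tG$, where $G=\E'[\chi z_Y^{-t}g_Y^{\otimes t}]$, by centering in each column. Centering only deletes Hermite coefficients. Also $|G|\le2^{t+1}\E[\one_{\mathcal B}(Y)g_Y^{\otimes t}]$ pointwise.

Let $O_\sigma$ be the Ornstein--Uhlenbeck operator, which multiplies the Hermite component of degree $d$ by $\sigma^d$ and preserves positivity. Since $\|\Pi G\|^2\le\sigma^{-D}\langle G,O_\sigma G\rangle$, the quantity to be bounded is at most
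\begin{equation}\label{eq:OU}
4^{t+1}\epsilon^{2t}\sigma^{-D}\,\E\big[\one_{\mathcal B}(Y)\one_{\mathcal B}(Y')\langle g_Y,O_\sigma g_{Y'}\rangle^t\big].
\end{equation}

\emph{Case 1: $tL\le\sqrt{CD}$.} Take $\sigma=1$ and use $\one\{\epsilon\ell\le1\}\le(\epsilon\ell)^{s-1}$. Put $\sigma_0=1/(1+(1-s)\alpha)\le1$. For balanced labellings, Lemma~\ref{lem:gauss} gives
\[
\E_0[\ell_\vartheta\ell_{\vartheta'}\ell^{s-1}]=p^{r(s-1)(s-2)-4r(1-s)+o(1)}e^{\sigma_0\langle\vartheta,\vartheta'\rangle}
=p^{rs(1+s)-2r+o(1)}e^{\sigma_0\langle\vartheta,\vartheta'\rangle}.
\]
Write the $t$-th power in \eqref{eq:OU} using $t$ independent pairs of contrasts and apply Lemma~\ref{lem:overlap} with $\sigma_0$. This bounds \eqref{eq:OU} by $(\epsilon^{1+s}p^{rs(1+s)+o(1)})^t=p^{(\Delta-1+o(1))t}$.

\emph{Case 2: $tL>\sqrt{CD}$.} Take $\sigma^2=D/(tL)\le\sqrt{D/C}=o(1)$. Then $\log\sigma^{-D}=\frac12tL\sigma^2\log\sigma^{-2}=o(tL)$. Drop the truncation and use $\langle\ell_\vartheta,O_\sigma\ell_{\vartheta'}\rangle=e^{\sigma\langle\vartheta,\vartheta'\rangle}$. Lemma~\ref{lem:overlap} bounds \eqref{eq:OU} by $p^{(-2\beta+o(1))t}$, and $-2\beta\le\Delta-1$.
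\end{proof}

\subsection{Conclusion}
For $T\subset[p]$ and fixed vectors $(x_j)_{j\in T}$, let $c_T=\Cum(K_{12},(h_Y(x_j))_{j\in T})$, where $Y$ has its law given $\mathcal E$. As functions of these vectors, $c_T$ and $\Pi c_T$ have Gaussian mean zero in each column of $T$. In particular, $\Pi c_T=0$ for $|T|>D$. Define
\[
V=\sum_T\frac{(\Pi c_T)\big((x_j)_{j\in T}\big)}{\prod_{j\in T}(1+h_Y(x_j))}.
\]
For $\deg f\le D$, with $\E'_Y$ averaging over $Y$ only,
\[
\E'[Vf]=\sum_T\E_0\Big[f\,c_T\,\E'_Y\prod_{j\notin T}(1+h_Y(x_j))\Big]=\E'[K_{12}f].
\]
The projection was dropped because $f$ has degree at most $D$ in the columns of $T$. The second equality is \eqref{eq:rec}.

The terms of $V$ are orthogonal given $\mathcal E$ and $Y$: integrate over a column that belongs to only one of the two sets. By \eqref{eq:part} and Lemma~\ref{lem:block},
\[
\|\Pi c_T\|^2\le(t+1)^{2t}p^{(\Delta-1+o(1))t}\qquad(1\le t=|T|\le D).
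\]
Also $|c_\emptyset|=|\E'K_{12}|\le2\Prob(\mathcal E^c)$. Since $D=p^{o(1)}$,
\[
\E'V^2\le\sum_T2^{|T|}\|\Pi c_T\|^2\le c_\emptyset^2+\sum_{t=1}^Dp^{(\Delta+o(1))t}\le p^{\Delta+o(1)} .
\]
Splitting the expectation over $\mathcal E$ and $\mathcal E^c$ gives
\[
\E[K_{12}f]\le\big(\sqrt{\E'V^2}+\sqrt{\Prob(\mathcal E^c)}\big)\sqrt{\E f^2}.
\]
The claim follows from \eqref{eq:Ec} and $\E K_{12}^2=1/k=p^{o(1)}$. \qed

\section{HC growth and selected counts}\label{app:hc}

For a selected set of features, write $N$ for its size, $\TP$ for the number of its useful members, and $\FP=N-\TP$. The comparison between HC and $\TP/\sqrt N$ below follows the argument of \cite{MK26}.

\begin{lemma}\label{lem:hc}
If $\Delta>0$, the set $\hat\J_1$ of step (i) satisfies $\TP^2/N\gtrsim p^\Delta$ whp.
\end{lemma}
\begin{proof}
Condition on $\J$ and on labels that are balanced in $I_0$. Let $N(t),\TP(t),\FP(t)$ be the counts for $\{j\in\F_1:\pi_j\le t\}$, and let $p_0=|\F_1\setminus\J|$. Bernstein's inequality on a grid of mesh $1/p$, together with monotonicity, shows that whp
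\begin{equation}\label{eq:FP}
|\FP(t)-p_0t|\le L^2(\sqrt{p_1t}+1)\qquad\text{for all }t\in[0,1].
\end{equation}

Take $t=p^{-q}$ with $q=(1+s)^2r$. By (F4), the corresponding cutoff for the squared norm is $|I_0|+(2+o(1))\sqrt{qLn}$. For a useful column, the squared norm has the law of $(\sqrt\lambda+\mathcal N(0,1))^2+\chi^2_{|I_0|-1}$, with $\lambda=(2+o(1))\sqrt{rLn}$. By (F4) again, it exceeds the cutoff with probability at least $p^{-s^2r-o(1)}$.

Put $a=1-\beta-s^2r$. In each case of \eqref{eq:Delta}, direct substitution gives
\[
\min\{a,\ 2a-(1-q)\}=\Delta>0 .
\]
The columns are conditionally independent, so whp $\TP(t)\gtrsim p^a\gg\sqrt{pt}+1$. Also $|\J|t\ll p^a$, because $q>s^2r$. Then \eqref{eq:FP} gives
\[
N(t)-p_1t\ge\TP(t)/2,\qquad N(t)=O(\TP(t)+pt)=o(p).
\]
The rank $j=N(t)$ is admissible and $\pi_{(j)}\le t$. Hence
\[
\mathrm{HC}_{j^\star}\ge\mathrm{HC}_j\gtrsim\min\{\TP(t),\TP(t)^2/(pt)\}^{1/2}\gtrsim p^{\Delta/2}.
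\]
At the selected threshold HC is positive, so $p_1\pi_{(j^\star)}<N$. There \eqref{eq:FP} gives $\mathrm{HC}_{j^\star}\le\sqrt2\,(\TP/\sqrt N+2L^2)$, which proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:easy} (Exact recovery above the boundary)}\label{app:easy}

\subsection{Proof roadmap}
All our upper bounds rest on the following statement.

\begin{proposition}\label{prop:complete}
Assume \eqref{eq:cal} and \eqref{eq:window}. Let $\hat\J_1\subset\F_1$ be any function of $X[I_0,\F_1]$ such that $\TP^2/N\gg\Gamma$ whp. Then whp steps (ii) and (iii) link two rows of $I_0$ if and only if they have the same label.
\end{proposition}

If $r>\rho_\gamma(\beta)$, then $\Delta>\gamma$, and Lemma~\ref{lem:hc} verifies the hypothesis. Every pair of rows lies in $I_0$ in at least one of the three runs. So the proposition implies Theorem~\ref{thm:easy}.

To prove it, we first control the contrasts of arbitrary feature sets. We then show that step (ii) finds almost all useful features of $\F_2$, and that step (iii) clusters correctly on them. We assume throughout that the row sets are balanced, and we use $m\tau^4\to4r$.

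\subsection{Contrasts of selected features}
For $A\subset[p]$ let $M_A=\sum_{j\in A}v^{(j)}v^{(j)\top}$. The vectors $\sqrt k\,U_j$ are isotropic and sub-Gaussian on $\one^\perp$. Apply (F1) with $x^2=3|A|L$ and take a union bound over nonempty $A$. Whp,
\begin{equation}\label{eq:subsets}
\|M_A\|=O(|A|L+C)\qquad\text{for all }A\subset[p].
\end{equation}
Let $\J_2=\J\cap\F_2$, $N_2=|\J_2|$ and $\delta^2=N_2\tau^2$. By \eqref{eq:window}, and by (F1) for the single set $\J_2$, whp
\begin{equation}\label{eq:J2}
N_2\gg\Gamma\ge C,\qquad \delta^2\gg1,\qquad \|M_{\J_2}-N_2\bar P\|\ll N_2 .
\end{equation}

\subsection{Testing against pilots}
\begin{lemma}\label{lem:pilot}
Whp $\hat\J_2\subset\J_2$ and $|\J_2\setminus\hat\J_2|\ll N_2$.
\end{lemma}
\begin{proof}
Given $Y$, the pilots are independent of the columns in $\F_2$. By (F2), a useless column passes one test \eqref{eq:pilot} with probability at most $e^{-L^2/4}$. Hence $\hat\J_2\subset\J_2$ whp. By Markov's inequality, it remains to exhibit, whp, one pilot that misses a useful column with conditional probability $\ll1$.

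Let $H\in\{0,1\}^{m\times C}$ be the class membership matrix of $I_1$. Write $X[I_1,\hat\J_1]=\Theta+Z$ as signal plus noise. The noise is independent of $\hat\J_1$ and $\Theta$. Note that $N\ge\TP\ge\TP^2/N\gg\Gamma$.

\medskip\emph{Case 1: $2\kappa<\theta$.} Let $\Pi$ project onto $H(\one^\perp)$. This space has dimension $k$ and contains the columns of $\Theta$. Then
\[
\sigma^2:=\|\Theta\|^2\ge\frac{\|\Theta\|_F^2}{k}\ge\frac{\tau^2m\,\TP}{2C}\gg\sqrt{mN}.
\]
If $N\ge m$, (F1) gives $\|G-NI-\Theta\Theta^\top\|=O(\sigma\sqrt m+\sqrt{mN})=o(\sigma^2)$. So $\|\Theta^\top\hat y\|\ge(1-o(1))\sigma$, and $\|\Pi\hat y\|\to1$.

If $N<m$, then $\|\Pi Z\|=O(\sqrt N)=o(\sigma)$, and
\[
\|(\Theta+Z)^\top(\Theta+Z)-mI-\Theta^\top\Theta\|=O(\sigma\sqrt N+\sqrt{mN})=o(\sigma^2).
\]
The top right singular vector $\hat u$ therefore satisfies $\|\Theta\hat u\|\ge(1-o(1))\sigma$. Consequently
\[
\|\Pi\hat y\|=\frac{\|\Pi(\Theta+Z)\hat u\|}{\|\Theta+Z\|}\ge\frac{\sigma/2}{\sigma+O(\sqrt m)} .
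\]
In both situations $\|\Pi\hat y\|^2\gtrsim\min\{1,\sigma^2/m\}$.

For $j\in\J_2$ we have $\langle\hat y,X[I_1,j]\rangle=\omega\langle e,v^{(j)}\rangle+\mathcal N(0,1)$, where $e\in\one^\perp$ is a unit vector and
\[
\omega^2=\tau^2\|PH^\top\hat y\|^2\ge\frac{\tau^2m}{2C}\|\Pi\hat y\|^2\gtrsim\min\Big\{\frac{\sqrt m}{C},\frac{\TP}{C^2}\Big\}\gg1 .
\]
Uniformly in $C$, $\Prob\{|\langle e,v^{(j)}\rangle|\le x\}=O(x)$. The pilot $\hat y\hat y^\top$ thus misses $j$ with probability $O(L/\omega)+2e^{-L^2/2}\ll1$.

\medskip\emph{Case 2: $2\kappa\ge\theta$.} Let $M=M_{\hat\J_1\cap\J}$. We have $\tr M=C\cdot\TP$, and \eqref{eq:subsets} gives $\|M\|\le\lambda\TP$ with $\lambda=O(L)$. Hence at least $C/(2\lambda)$ diagonal entries of $M$ are at least $\TP/2$. Moreover, each row of $M$ has at most $64\lambda^2$ entries that are at least $\TP/8$.

Whp, for all $i\ne i'$,
\[
G_{ii'}=\tau^2M_{Y_iY_{i'}}+O(L\sqrt N),
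\]
and $\sqrt N\ll\tau^2\TP$ because $\TP^2/N\gg n$. Let $A$ be the pilot with threshold $\tau^2\TP/4$. It has $\gtrsim m^2/C$ edges within classes and $\lesssim m^2/C$ edges in total. Since $k\gg1$, it follows that $\langle A,K\rangle\gtrsim m^2/C$.

For a useful column $x=\tau Hv+Z'$, we obtain
\[
\E[x^\top Ax]=\tau^2\langle A,K\rangle\gtrsim\sqrt{m/C}\,\|A\|_F\gg\|A\|_F .
\]
The fourth moments of the sphere give $\operatorname{Var}(v^\top Bv)\le8\|B\|_F^2$ for symmetric $B$. As $\|H\|^2\le2m/C$,
\[
\operatorname{Var}(x^\top Ax)=O\big((1+\tau^2m/C)^2\|A\|_F^2\big)\lesssim\|A\|_F^2 .
\]
Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Linking}
Let $\mu_c$ be the centroid of class $c$ restricted to $\hat\J_2$. These vectors sum to zero, and their Gram matrix is $\tau^2M_{\hat\J_2}$. Apply \eqref{eq:subsets} to $\J_2\setminus\hat\J_2$ and use \eqref{eq:J2} and Lemma~\ref{lem:pilot}. This shows that the Gram matrix differs from $\delta^2\bar P$ by $\ll\delta^2$ in operator norm.

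Suppose $2\kappa<\theta$, and write $X[I_2,\hat\J_2]=\Theta+Z$. The matrix $\Theta$ has rank $k$, its row space is the span of the $\mu_c$, and its nonzero squared singular values are of order $\sigma^2:=m\delta^2/C\asymp N_2\sqrt m/C$. By (F1),
\[
\|(\Theta+Z)^\top(\Theta+Z)-mI-\Theta^\top\Theta\|=O(\sigma\sqrt{N_2}+\sqrt{mN_2}+N_2)\ll\sigma^2,
\]
because $m\gg C^2$ and $N_2\gg C^2$. By Davis--Kahan, the projection used in step (iii) is within $o(1)$, in operator norm, of the projection onto that span.

In all cases, therefore, $z_i=\nu_{Y_i}+g_i$ for $i\in I_0\cup I_3$, where
\begin{equation}\label{eq:nu}
\sum_c\nu_c=0,\qquad \big\|(\langle\nu_c,\nu_{c'}\rangle)_{c,c'}-\delta^2\bar P\big\|=o(\delta^2).
\end{equation}
Given the $\nu_c$ and the labels of $I_0$, the $g_i$ are independent standard Gaussian vectors, and the labels of $I_3$ are independent and uniform. Indeed, none of these variables has been used so far.

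\medskip\emph{Inner products.} If $2\kappa\ge\theta$, the dimension of $z_i$ is at most $N_2$, and $N_2\ll\delta^4$ because $N_2\gg n$. If $\kappa=0$, the dimension is $k\ll\delta^4$. In both cases, whp $\langle z_i,z_{i'}\rangle=\delta^2(K_{ii'}+o(1))$ for all distinct $i,i'\in I_0$. The links are then correct.

\medskip\emph{Third-moment slices.} Let $0<2\kappa<\theta$, and put $R=\delta^2+C$. Whp, for all $i\in I_0$ and all $c$,
\[
\|z_i\|^2\lesssim R,\qquad \langle z_i,\nu_c\rangle=\delta^2(\one\{c=Y_i\}+o(1)).
\]
Fix $i$ and condition on such a $z_i$. Let $z$ be a generic $z_l$ with $l\in I_3$. In $\E[\langle z_i,z\rangle zz^\top]$, the terms involving the noise are linear in $\sum_c\nu_c$ and vanish. Since $\|\sum_c\nu_c\nu_c^\top\|=O(\delta^2)$ by \eqref{eq:nu},
\begin{equation}\label{eq:slice}
\E T_i=\frac1C\sum_c\langle z_i,\nu_c\rangle\nu_c\nu_c^\top=\frac{\delta^2}{C}\,\nu_{Y_i}\nu_{Y_i}^\top+o\Big(\frac{\delta^4}C\Big).
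\end{equation}

Outside an event of probability $p^{-\omega(1)}$, we have $\|z\|^2\lesssim R$ and $|\langle z_i,z\rangle|\lesssim\delta^2+\sqrt R$. Truncating the summands accordingly changes their mean by $p^{-\omega(1)}$. For a unit vector $e$, Gaussian fourth moments give
\[
\E[\langle z_i,z\rangle^2\langle e,z\rangle^2]\le\frac3C\sum_c\big(\langle z_i,\nu_c\rangle^2+\|z_i\|^2\big)\big(\langle e,\nu_c\rangle^2+1\big)\lesssim\frac{\delta^6+R^2}{C}.
\]
Apply (F3) with $x=L^2$, $B\lesssim R(\delta^2+\sqrt R)$ and $V\lesssim R(\delta^6+R^2)/C$. With probability $1-p^{-\omega(1)}$,
\[
\frac{C}{\delta^4}\|T_i-\E T_i\|\lesssim\sqrt\zeta+\zeta,\qquad
\zeta:=\frac Cm\Big(\frac R{\delta^2}+\frac{R^3}{\delta^8}\Big)=O\Big(\frac{C^2}m+\frac{C^4}{m\delta^8}\Big).
\]
Here $\zeta\ll1$, because $m\gg C^2$ and $m\delta^4\asymp N_2^2\gg C^4$.

By \eqref{eq:slice} and Davis--Kahan, $w_i=\pm\nu_{Y_i}/\delta+o(1)$ for all $i\in I_0$. For $i'\in I_0\setminus\{i\}$, the noise $g_{i'}$ is independent of $w_i$. So whp, for all such pairs,
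\[
|\langle w_i,z_{i'}\rangle|=\delta(\one\{Y_i=Y_{i'}\}+o(1))+O(L).
\]
Since $\delta\gg1$, the links are correct. This proves Proposition~\ref{prop:complete} and Theorem~\ref{thm:easy}. \qed

\section{Proof of Theorem~\ref{thm:search} (Recovery for every $r$)}\label{app:search}

In each part we replace step (i) by a search whose output satisfies the hypothesis of Proposition~\ref{prop:complete}. All columns below are restricted to $I_0$, which we assume balanced.

\subsection{Search over labellings}
For $y\in[C]^{I_0}$, let $\Pi_y$ project onto the vectors that are constant on each class of $y$. Let $\hat\J_1$ be a largest set among
\[
\hat\J(y)=\{j\in\F_1:\|\Pi_yx_j\|^2\ge C+\sqrt n\},\qquad y\in[C]^{I_0}.
\]
By (F2), a useless column belongs to a given $\hat\J(y)$ with probability at most $e^{-x}$, where $x=\frac1{16}\min\{n/C,\sqrt n\}\gg1$. Put $f=\lceil4n\log C/x\rceil$. The probability that some $\hat\J(y)$ contains $f$ useless columns is at most $C^n(pe^{-x})^f\le C^{-n}$ for large $p$. By \eqref{eq:window}, $f\lesssim C+\sqrt n\ll p\epsilon$.

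For the true labelling, whp every useful column satisfies
\[
\|\Pi_Yx_j\|^2\ge C+\|\vartheta_j\|^2-O\big(L\|\vartheta_j\|+L\sqrt C\big)\ge C+\sqrt n,
\]
since $\|\vartheta_j\|^2=(2+o(1))\sqrt{rLn}$. The largest set therefore has $N\ge|\J\cap\F_1|$ and $\FP<f$. So $\TP^2/N\gtrsim p\epsilon\gg\Gamma$, which proves (a).

\subsection{Search over bounded seeds}
Let $C=O(L)$, let $e\in\one^\perp$ be a unit vector, and let $0<a<1/2$. For $k\ge2$, the density of $\langle e,U_j\rangle$ is $c_k(1-x^2)^{(k-3)/2}$ with $c_k\ge1/\pi$. Hence
\[
\Prob\{\langle e,U_j\rangle\ge a\}\ge\frac a\pi(1-4a^2)^{k/2},
\]
and this also holds for $k=1$. Fix $a$ so small that the right side is at least $p^{-(1-\beta)/2}$ for large $p$. Then fix an integer $t$ with $a^2\sqrt{rt}>2$.

Split $\F_1$ into halves $\F'$ and $\F''$. For each $A\subset\F'$ of size $t$, put
\[
y_A=\sum_{j\in A}x_j,\qquad \hat\J(A)=\{j\in\F'':\langle y_A,x_j\rangle\ge2\sqrt L\,\|y_A\|\}.
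\]
Let $\hat\J_1$ be a largest of these sets. It is computed in time $O(np^{t+1})$.

Given $y_A$, the useless columns pass independently, each with probability at most $p^{-2}$. The probability that some $\hat\J(A)$ contains $t+1$ of them is at most $p^t\cdot p^{-(t+1)}$. So $\FP\le t$ whp.

Whp $\F'$ contains $t$ useful features with $\langle e,U_j\rangle\ge a$. Let $A$ consist of the first $t$ of them. This choice does not depend on the noise, and $\bar U=\sum_{j\in A}U_j$ has norm at least $at$. Apply the cap bound in the direction of $\bar U$. Whp, $\gtrsim p^{(1-\beta)/2}$ useful features $j\in\F''$ satisfy $\langle\bar U,U_j\rangle\ge a^2t$. For all of them, whp,
\[
\langle y_A,\vartheta_j\rangle=n\tau^2(\langle\bar U,U_j\rangle+o(1)),\qquad
\|y_A\|^2=(1+o(1))tn,\qquad
\langle y_A,Z_j\rangle\ge-2\sqrt L\,\|y_A\| .
\]
Therefore
\[
\frac{\langle y_A,x_j\rangle}{\|y_A\|}\ge\big(2a^2\sqrt{rt}-2-o(1)\big)\sqrt L\ge2\sqrt L,
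\]
and all these features belong to $\hat\J(A)$. Thus $N\gtrsim p^{(1-\beta)/2}$ and $\TP^2/N\gtrsim p^{(1-\beta)/2}\gg\Gamma$, as $\Gamma=O(L^2)$. This proves (b). \qed

\end{document}
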